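# Sharp Attitude-Rate Bounds near Free Fall for Aerial Vehicles with Laterally-Bounded Input Force

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aerial vehicle with laterally-bounded force (LBF) has a unidirectional main thrust and a limited force orthogonal to it. It can produce any force in some orientation, but near free fall that orientation may have to change very quickly. We determine how quickly, in the rigid-body LBF model with unconstrained moment. The answer depends on the number $\ell\in\{0,1,2\}$ of lateral axes along which the vehicle can push both ways at zero main thrust.

Consider references whose nominal force has norm at least $d$ and is uniformly bounded together with four derivatives. As $d\to0$, exact position tracking requires a worst-case angular velocity $\Theta(d^{-1/(\ell+1)})$ and angular acceleration $\Theta(d^{-2/(\ell+1)})$. Thus a conic vehicle has the rate $d^{-1}$ of a quadrotor, while a cylindric vehicle of any positive radius has the rate $d^{-1/3}$. Every static rule, including the choice of the closest feasible orientation, needs a rate of order at least $d^{-1}$.

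We also locate the singularity exactly. The required rate is bounded near a reference if and only if the nominal force and its first $\ell$ derivatives stay away from a common zero. For $\ell\ge1$, a uniform bound on references that cross free fall requires preview, and we find the optimal order of dependence on its length.

## I. Introduction

Multirotors with tilted or side-facing propellers can produce force outside their principal thrust direction. Franchi, Carli, Bicego and Ryll [1] described these platforms by a single model, the LBF vehicle, and designed a controller that gives priority to position. At each instant it selects the orientation closest to the reference among those that can deliver the required force. Such an orientation always exists.

The convergence theorem of [1] assumes that the selected orientation has a well-defined angular velocity and acceleration. The authors suggest enforcing this by regularizing the selection. This raises a question about the vehicle itself: when does a smooth selection exist, and how large must its derivatives be?

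The difficulty lies near free fall, where the nominal force $f=m\ddot p_r+mge_3$ is small and its direction can turn quickly. We show that lateral force weakens this singularity by an amount set by the shape of the force set at the origin. Table I gives the result for references with four uniformly bounded force derivatives and $|f|\ge d$. The entries for the quadrotor are classical.

**Table I. Optimal worst-case orders as $d\to0$, and singular sets.**

| Force set | $\ell$ | Angular velocity | Angular acceleration | Singular set |
|---|---|---|---|---|
| Ray (quadrotor), or cone of half-angle below $90^\circ$ | 0 | $d^{-1}$ | $d^{-2}$ | $f=0$ |
| Half-strip (one lateral axis) | 1 | $d^{-1/2}$ | $d^{-1}$ | $f=\dot f=0$ |
| Cylinder (two lateral axes) | 2 | $d^{-1/3}$ | $d^{-2/3}$ | $f=\dot f=\ddot f=0$ |

The lower bounds hold even when the whole reference is known in advance. The upper bounds come from an explicit planner with a short preview. If seven force derivatives are bounded, a causal planner attains them too. For $\ell\ge1$, however, no causal planner has a uniform rate bound on references that cross free fall.

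Section II introduces the model, and Sec. III proves the lower bounds. Section IV constructs the planners and characterizes the singular references. Section V treats feedback and examples for the cylindric vehicle, and Sec. VI concludes.

### A. Motivations and State of the Art

For a quadrotor the thrust axis must equal $f/|f|$ [2], [3]. It therefore turns at speed at most $|\dot f|/|f|$ and is undefined at $f=0$. For conic force sets, Invernizzi and Lovera [4] and Invernizzi, Lovera and Zaccarian [5] replace the optimization in [1] by dynamic attitude planners. These are built around the direction of the required force, which is kept away from zero.

The closest work is by Willebeek-LeMair and Woolsey [6]. They show that a vehicle with a single unidirectional thrust cannot exactly follow a dive through free fall, and they obtain practical tracking of all smooth references. We keep exact tracking and ask what lateral force changes. One lateral axis removes their counterexample, but no amount of lateral force removes all counterexamples.

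Related questions arise at the level of the propellers. Ali, Gabellieri and Franchi [7] relate the order of a thrust reversal to the motor torque it requires. Franchi and Mizzoni [8] separate singularities imposed by a platform from those caused by its allocation law. We draw the same distinction for attitude selection.

Mathematically, we solve a smooth selection problem. The finiteness principles of Fefferman, Israel and Luli [9] concern convex target sets, whereas ours are sets of rotations. We borrow the standard scheme of rescaling, solving locally and patching. Our local step is an elementary form of Weierstrass–Malgrange division, written with divided differences [10].

## II. LBF Vehicles and Their Lateral Dimension

We use the model of [1]:

$$
m\ddot p=-mge_3+Ru,\qquad \dot R=R[\omega]_\times,\qquad J\dot\omega=-\omega\times J\omega+\tau. \tag{1}
$$

Here $R\in SO(3)$, the body force $u$ belongs to a set $\mathcal U$, and the moment $\tau\in\mathbb R^3$ is free. Units are fixed once and for all. Put

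$$
L_0=\{0\},\quad L_1=\mathbb Re_1,\quad L_2=\operatorname{span}(e_1,e_2),\quad H_\ell=L_\ell+\mathbb R_{\ge0}e_3.
$$

The following assumption holds throughout.

**Assumption 1.**

(a) We have $0\in\mathcal U\subset\{u_3\ge0\}$. If $u\in\mathcal U$, $\kappa\in[0,1]$ and $z\ge u_3$, then $(\kappa u_1,\kappa u_2,z)\in\mathcal U$.

(b) There are $\ell\in\{0,1,2\}$, $r>0$ and a closed convex cone $K$ such that

$$
H_\ell\cap\{|u|\le r\}\subset\mathcal U\subset K,\qquad K\cap(-K)=L_\ell .
$$

We call $\ell$ the *lateral dimension*. By Assumption 1, $\mathcal U$ contains

$$
\mathcal D=\big(H_\ell\cap\{|u|\le r\}\big)\cup\mathbb R_{\ge0}e_3 .
$$

**Remark 1 (Basic platforms).** The underactuated and conic vehicles of [1] have $\ell=0$, with $K=\mathcal U$. The half-strip $[-r,r]\times\{0\}\times\mathbb R_{\ge0}$, which models one opposed pair of side propellers, has $\ell=1$. The cylindric vehicle of [1] has $\ell=2$, as does any vehicle whose lateral set is a fixed convex neighborhood of the origin.

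We identify a position reference $p_r$, defined on $\mathbb R$, with its nominal force $f=m\ddot p_r+mge_3$.

**Definition 1.** An attitude $R(\cdot)$ is *feasible* for $f$ if $R(t)^Tf(t)\in\mathcal U$ for all $t$. Its *rate* $\|\omega\|_\infty$ is its Lipschitz constant for the rotation-angle distance, possibly infinite. We write $\Omega(f)$ for the infimum of the rates of feasible attitudes.

Exact tracking of $p_r$ requires a feasible attitude. Conversely, a feasible $C^2$ attitude gives exact tracking with $u=R^Tf$ and $\tau=J\dot\omega+\omega\times J\omega$.

Fix an integer $k\ge4$ and $M>0$, and let $\|f\|_k=\max_{0\le j\le k}\sup_t|f^{(j)}(t)|$. We use two classes of $C^k$ references with $\|f\|_k\le M$.

- The class $\mathcal A_d$ contains those with $|f(t)|\ge d$ for all $t$.
- For $0<\sigma\le1$, the class $\mathcal B_\sigma$ contains those that satisfy, for all $t$,

$$
\max_{0\le j\le\ell}\sigma^j|f^{(j)}(t)|\ge\sigma^{\ell+1}. \tag{2}
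$$

The class $\mathcal B_\sigma$ grows as $\sigma$ decreases. For $\ell\ge1$ it allows $f$ to pass through zero. Moreover,

$$
\mathcal A_d\subset\mathcal B_\sigma\quad\text{for }\sigma=d^{1/(\ell+1)}. \tag{3}
$$

**Definition 2.** A *planner* assigns a feasible attitude to each reference in a class, possibly using a reference orientation $R_r$. It has *preview* $h$ if its output at time $t$ depends only on the data on $(-\infty,t+h]$. It is *causal* if $h=0$, and *static* if its output has the form $\Phi(f(t),R_r(t))$.

At zero tracking error, the selection in [1] is static for every choice of its cost function.

The letters $c,C,d_0,\sigma_0$ denote positive constants that depend only on the vehicle, $M$ and $k$, and may change between occurrences. We fix a smooth function $\chi:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$.

## III. Lower Bounds for Arbitrary Controllers

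The obstruction for lateral dimension $\ell$ is a polynomial curve of degree $\ell+1$:

$$
F_0(s)=(s,1,0),\qquad F_1(s)=(s^2-1,s,0),\qquad F_2(s)=(s^3,s^2-1,s).
$$

Each satisfies $|F_\ell|\ge1/2$ and has leading term $s^{\ell+1}e_1$. No fixed or uniformly rotating copy of $K$ contains $F_\ell(s)$ for all $s$. The Appendix proves this and deduces the following lemma.

**Lemma 1.** *There are $S,\theta>0$, depending only on $K$, with the following property. If $|q-F_\ell|\le\theta$ and $R^Tq\in K$ on $[-S,S]$, then $R$ has rate at least $\theta$ on that interval. If $R$ is $C^2$, then also $\max|\dot\omega|\ge\theta$ there.*

To place a small copy of $F_\ell$ in a reference, we use

$$
\Delta_\varepsilon(t)=\chi(t)\big(\varepsilon^{\ell+1}F_\ell(t/\varepsilon)-t^{\ell+1}e_1\big). \tag{4}
$$

The polynomial in parentheses has coefficients $O(\varepsilon)$, so $\|\Delta_\varepsilon\|_k=O(\varepsilon)$.

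**Theorem 1.** *For every $0<d\le d_0$ there is a smooth periodic $f\in\mathcal A_d$ such that:*

*(i) every feasible attitude has $\|\omega\|_\infty\ge c\,d^{-1/(\ell+1)}$;*

*(ii) every feasible $C^2$ attitude has $\|\dot\omega\|_\infty\ge c\,d^{-2/(\ell+1)}$;*

*(iii) every motion of (1) with bounded $u$ and $p(t)-p_r(t)\to0$ has $\limsup_{t\to\infty}|\omega(t)|\ge c\,d^{-1/(\ell+1)}$.*

*Proof.* Choose a smooth $4$-periodic curve $f_0$ that equals $t^{\ell+1}e_1$ on $[-1,1]$ and does not vanish on $[1,3]$. Obtain $f_\varepsilon$ by adding $\Delta_\varepsilon$ in every period.

On $[-1/2,1/2]$ we have $f_\varepsilon(t)=\varepsilon^{\ell+1}F_\ell(t/\varepsilon)$. On the rest of the period, $|f_\varepsilon|$ is bounded below independently of small $\varepsilon$. Hence $|f_\varepsilon|\ge\varepsilon^{\ell+1}/2$ everywhere for small $\varepsilon$. Put $\mu=M/(\|f_0\|_k+1)$ and choose $\varepsilon$ so that $\mu\varepsilon^{\ell+1}/2=d$. Then $f=\mu f_\varepsilon$ belongs to $\mathcal A_d$ for small $d$.

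Take $d$ small enough that $\varepsilon S\le1/2$. If $R^Tf\in K$ on $[-1,1]$, Lemma 1 applies to $s\mapsto R(\varepsilon s)$ with $q=F_\ell$. It gives the lower bounds $\theta/\varepsilon$ and $\theta/\varepsilon^2$, which prove (i) and (ii).

For (iii), suppose that $\limsup|\omega|<\theta/\varepsilon$. On $[-1,1]$ let $R_n(t)=R(t+4n)$ and $u_n(t)=u(t+4n)$. A subsequence of $R_n$ converges uniformly to an attitude $R_\infty$ of rate less than $\theta/\varepsilon$.

Since the position error tends to zero, (1) gives $R_nu_n\to f$ in distributions. By boundedness, the convergence is also weak in $L^2$. Thus $u_n\rightharpoonup R_\infty^Tf$. As $K$ is closed and convex, $R_\infty^Tf\in K$ almost everywhere, and then everywhere by continuity. This contradicts the preceding paragraph. ∎

Static planners obey a worse bound when $\ell\ge1$. The bound concerns the thrust axis alone, so no convention for yaw can avoid it.

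**Proposition 1.** *Let $R_r$ be constant and $0<d\le d_0$. For every static planner there is $f\in\mathcal A_d$ on which the planned thrust axis has Lipschitz constant at least $c/d$. If $\ell\ge1$, this reference has $\Omega(f)=0$.*

*Proof.* Let $b(x)=\Phi(x,R_r)e_3$. Feasibility gives $b(x)^Tx\ge0$. Take $x_0$ of norm $\sqrt2d$ and put $x_2=-\sqrt2d\,b(x_0)$. Then $b(x_2)^Tb(x_0)\le0$. Choose $x_1$ of norm $\sqrt2d$ orthogonal to $x_0$ and $x_2$. Between the ends of one of the segments $[x_0,x_1]$ and $[x_1,x_2]$, the axis $b$ turns by at least $\pi/4$.

This segment has the form $z+[-d,d]e$, with $|z|=d$, $|e|=1$ and $z\perp e$. Put $\gamma=\min(M,r)/2$, assume $d\le\gamma$, and let

$$
f(t)=z+\gamma\sin(t)\,e.
$$

Then $f\in\mathcal A_d$, and $f$ traverses the segment in time $2\arcsin(d/\gamma)\le\pi d/\gamma$. This gives the bound $\gamma/(4d)$. If $\ell\ge1$, the constant attitude with $Re_1=e$ and $Re_3=z/d$ is feasible. ∎

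## IV. Order-Optimal Attitude Planning on SO(3)

### A. Local Attitudes and Transitions

Fix $0<\sigma\le1$ and put

$$
B=M+3,\qquad a=\min\Big\{\frac1{2B},\frac r{4M}\Big\},\qquad\lambda=\frac{a\sigma}2 . \tag{5}
$$

Note that $3\lambda<\sigma$. A $C^2$ function of time is *$\sigma$-regular* if its derivatives of order $j=0,1,2$ are bounded by $C\sigma^{-j}$. Products preserve this property, as do fixed smooth maps on fixed compact sets.

If $b$ is a $\sigma$-regular unit vector, consider the parallel transport equation

$$
\dot A=[b\times\dot b]_\times A. \tag{6}
$$

A solution in $SO(3)$ that starts with $Ae_3=b$ keeps this identity and is $\sigma$-regular. For $b=f/|f|$ we call $A$ an *aligned* attitude. It satisfies $A^Tf=|f|e_3\in\mathcal D$.

The idea of the next lemma is to divide $f$ by a polynomial whose roots are the zeros of one component. The terms that may change sign are assigned to the lateral axes. The main thrust is left with a term of constant sign.

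**Lemma 2.** *Let $f$ be $C^4$ on $[t_0-2\lambda,t_0+2\lambda]$, with derivatives of orders $0$ to $4$ bounded by $M$. Suppose that (2) holds at $t_0$. Then:*

*(i) there is a $\sigma$-regular attitude on $[t_0-\lambda,t_0+\lambda]$ with $R^Tf\in\mathcal D$;*

*(ii) the interval $[t_0,t_0+\lambda]$ contains an interval $W$ of length $\lambda/16$ on which $|f|\ge c\sigma^{\ell+1}$ and $f/|f|$ is $\sigma$-regular.*

*Proof.* The proof has four steps.

*Step 1: normalization.* Let $N\ge\sigma^{\ell+1}$ be the left side of (2) at $t_0$. Put

$$
q(s)=f(t_0+\sigma s)/N,\qquad s\in I=[-a,a].
$$

For $j=\ell+1,\ell+2$ we have $|q^{(j)}|\le M$. For $j\le\ell$ we have $|q^{(j)}(0)|\le1$. Taylor's formula therefore gives $|q^{(j)}|\le B$ on $I$ for all $j\le\ell+2$.

Choose $n\le\ell$ such that $v=q^{(n)}(0)$ is a unit vector, and put $\varphi=v^Tq$. Since $aB\le1/2$,

$$
\varphi^{(n)}\ge1/2\quad\text{on }I. \tag{7}
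$$

*Step 2: the interval $W$.* Suppose that a scalar $C^1$ function has derivative of modulus at least $\delta$ on an interval of length $L$. By considering its sign at the midpoint, we see that its modulus is at least $\delta L/4$ on the first or the last quarter.

Apply this observation $n\le2$ times, starting from (7) on $[0,a/2]$. We obtain an interval of length $a/32$ on which $|q|\ge|\varphi|\ge a^2/512$. There, $q/|q|$ has bounded first and second derivatives in $s$. This proves (ii).

*Step 3: division.* The force $f$ varies by at most $4\lambda M\le r/2$ on its interval. If $|f|>r$ somewhere, then $|f|\ge r/2$ throughout, and an aligned attitude proves (i). We may thus assume $|f|\le r$. It now suffices to obtain $R^Tq\in H_\ell$.

By (7) and Rolle's theorem, $\varphi$ has $j\le n$ zeros in $I$, counted with multiplicity. Call them $s_1,\dots,s_j$. If $n=2$ and $j=0$, then $\ell=2$ and $\varphi$ has constant sign. In this case a constant attitude with $Re_3=\operatorname{sign}(\varphi)v$ works.

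In the remaining cases $j\in\{n-1,n\}$. Define the divided differences

$$
w(s)=q[s_1,\dots,s_j,s],\qquad \zeta(s)=v^Tw(s)=\varphi[s_1,\dots,s_j,s].
$$

By the Hermite–Genocchi formula [10], a divided difference of order $j$ is the integral of the $j$-th derivative, evaluated at convex combinations of the nodes, over a simplex of volume $1/j!$. Hence $w$ is $C^2$, and $w,w',w''$ are bounded by $B$.

The function $\zeta$ has no zero in $I$, because all zeros of $\varphi$ have been listed with their multiplicities. If $j=n$, then (7) gives $\zeta\ge1/4$. If $j=n-1$, it gives

$$
\zeta'(s)=\varphi[s_1,\dots,s_j,s,s]\ge1/4,
$$

while $\zeta$ has constant sign on $I$. In both cases,

$$
|v^Tw|\ge a/8\quad\text{on }[-a/2,a/2]. \tag{8}
$$

Also, $q(s_1)$ and $q[s_1,s_2]$, when defined, are orthogonal to $v$.

*Step 4: the attitude.* We work on $[-a/2,a/2]$.

If $j=0$, then $q=w$, and by (8) we can use an aligned attitude.

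If $j=1$, then $\ell\ge1$. Write $q(s_1)=\beta\nu$, where $\beta\ge0$ and $\nu\perp v$ is a unit vector. Then

$$
q(s)=\beta\nu+(s-s_1)w(s).
$$

By (8), $|w\times\nu|\ge a/8$. Apply Gram–Schmidt to $(w,\nu)$ to get orthonormal vectors $(x,b)$, and let $R$ have columns $x$, $b\times x$, $b$. Since $w\in\mathbb Rx$ and $\nu\in\mathbb Rx+\mathbb R_{\ge0}b$, we have $R^Tq\in H_1\subset H_\ell$.

If $j=2$, then $\ell=2$, and Newton's formula reads

$$
q(s)=q(s_1)+(s-s_1)q[s_1,s_2]+(s-s_1)(s-s_2)w(s).
$$

Choose a unit vector $y\perp v$ with $q[s_1,s_2]\in\mathbb Ry$, and write $q(s_1)=\alpha y+\beta\,v\times y$. By (8), $|w\times y|\ge a/8$. Define

$$
b=\pm\frac{w\times y}{|w\times y|},\qquad\text{so that}\qquad b^Tq=\pm\frac{\beta\zeta}{|w\times y|}.
$$

Since $\zeta$ has constant sign, one fixed choice of sign gives $b^Tq\ge0$ throughout. Complete $b$ to an attitude by (6). Then $R^Tq\in H_2$.

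In each case the axes just defined are smooth functions of $w$ and of fixed unit vectors, with denominators at least $a/8$. The attitude therefore has bounded first and second derivatives in $s$, so it is $\sigma$-regular in $t$. ∎

Local attitudes on neighboring intervals need not be close to each other. We join them on the intervals $W$.

**Lemma 3.** *Let $W$ have length $\lambda/16$. Suppose that $f\ne0$ and $f/|f|$ is $\sigma$-regular on $W$, and let $R_-,R_+$ be feasible $\sigma$-regular attitudes there. Then some feasible $\sigma$-regular attitude equals $R_-$ near the left end, is aligned on the middle third, and equals $R_+$ near the right end. Given $W$, its value at $t$ depends only on $f,R_-,R_+$ up to time $t$.*

*Proof.* Construct an aligned attitude $A$ by (6), starting at the left end. For $R\in\{R_-,R_+\}$, the unit vector $R^Tf/|f|$ lies in the closed upper hemisphere. There is thus a unique $\xi\perp e_3$ with $|\xi|\le\pi/2$ and

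$$
\exp(-[\xi]_\times)e_3=R^Tf/|f|.
$$

It depends smoothly on the right side, so it is $\sigma$-regular. The rotation $A^TR\exp(-[\xi]_\times)$ fixes $e_3$. Write it as $\exp(\psi[e_3]_\times)$, with $\psi$ continuous and initially in $(-\pi,\pi]$. Since $W$ has length less than $\sigma$, the angle $\psi$ is also $\sigma$-regular.

For $\eta\in[0,1]$ put

$$
R^\eta=A\exp(\eta\psi[e_3]_\times)\exp(\eta[\xi]_\times).
$$

Then $R^0=A$, $R^1=R$, and $(R^\eta)^Tf=|f|\exp(-\eta[\xi]_\times)e_3$. Compared with $R^Tf$, this vector has its lateral part multiplied by a factor in $[0,1]$, and its third component is no smaller. It belongs to $\mathcal U$ by Assumption 1(a).

On the first third of $W$, take $R=R_-$ and lower $\eta$ from $1$ to $0$. On the last third, take $R=R_+$ and raise $\eta$ from $0$ to $1$. In both cases use a rescaled copy of a fixed smooth step that is constant near its ends. ∎

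### B. The Planner and the Singular Set

**Theorem 2.** *For $0<\sigma\le1$, there is a planner with preview $\sigma$ that assigns to every $f\in\mathcal B_\sigma$ a feasible $C^2$ attitude $R_d$ with*

$$
\|\omega_d\|_\infty\le C/\sigma,\qquad\|\dot\omega_d\|_\infty\le C/\sigma^2. \tag{9}
$$

*If $R_r$ is $C^2$ with $|\omega_r|,|\dot\omega_r|\le M$, we can also ensure that $R_d(t)=R_r(t)$ whenever $R_r$ is feasible on $[t-\sigma,t+\sigma]$.*

*Proof.* Put $t_i=i\lambda$ for $i\in\mathbb Z$. Lemma 2 gives an attitude $R_i$ on the cell $[t_{i-1},t_{i+1}]$ and an interval $W_i\subset[t_i,t_{i+1}]$. If $R_r$ is feasible on the whole cell, replace $R_i$ by $R_r$.

Set $R_d=R_i$ between $W_{i-1}$ and $W_i$. On $W_i$, keep $R_r$ if both $R_i$ and $R_{i+1}$ were replaced. Otherwise join them by Lemma 3. The result is feasible and $\sigma$-regular, which gives (9).

For $t\in[t_i,t_{i+1}]$, the construction uses only data on $[t_i-2\lambda,t_i+3\lambda]\subset[t-\sigma,t+\sigma]$. This proves the claims about preview and about $R_r$. ∎

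Together with (3), Theorems 1 and 2 prove all the orders in Table I.

**Remark 2 (Moments).** On $\mathcal A_d$ the planned moment is $O(d^{-2/(\ell+1)})$. If $J$ is a multiple of the identity, then $\tau=J\dot\omega$ and this order is optimal. For general $J$ we claim only the upper bound on the moment.

We next identify the references at which the vehicle itself is singular.

**Theorem 3.** *Let $f$ be $C^k$ with $\|f\|_k<\infty$. Then $\Omega$ is bounded on some $\|\cdot\|_k$-neighborhood of $f$ if and only if*

$$
\inf_t\ \max_{0\le j\le\ell}|f^{(j)}(t)|>0. \tag{10}
$$

*In that case all references in some neighborhood can be tracked exactly with uniformly bounded forces and moments.*

*Proof.* Suppose the infimum is $2\delta>0$. Every reference within distance $\delta$ of $f$ belongs to $\mathcal B_\sigma$, with $\sigma=\min(\delta,1)$ and $M=\|f\|_k+\delta$. Theorem 2 applies.

Suppose instead that the infimum is zero. Choose $t_0$ where the maximum in (10) is small. Subtract from $f$ its Taylor polynomial of degree $\ell$ at $t_0$, multiplied by $\chi(t-t_0)$. If necessary, add a small multiple of $\chi(t-t_0)(t-t_0)^{\ell+1}e_1$. We obtain a reference $\tilde f$, arbitrarily close to $f$, with

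$$
\tilde f(t)=\mu Qe_1(t-t_0)^{\ell+1}+O(|t-t_0|^{\ell+2})
$$

for some $\mu>0$ and $Q\in SO(3)$.

Let $f_\varepsilon(t)=\tilde f(t)+\mu Q\Delta_\varepsilon(t-t_0)$. As $\varepsilon\to0$, we have $\|f_\varepsilon-\tilde f\|_k\to0$ and

$$
\frac{Q^Tf_\varepsilon(t_0+\varepsilon s)}{\mu\varepsilon^{\ell+1}}\longrightarrow F_\ell(s)
$$

uniformly on $[-S,S]$. Lemma 1 gives $\Omega(f_\varepsilon)\ge\theta/\varepsilon$ for small $\varepsilon$. ∎

A singularity thus requires three scalar quantities to vanish together for a quadrotor or a conic vehicle, and nine for a cylindric vehicle.

### C. The Role of Preview

**Theorem 4.** *Let $\ell\in\{1,2\}$ and $0<\sigma\le\sigma_0$. Among planners with preview $h>0$, the least worst-case rate on $\mathcal B_\sigma$ lies between*

$$
c\Big(\frac1\sigma+\frac1h\Big)\quad\text{and}\quad C\Big(\frac1\sigma+\frac1h\Big).
$$

*For causal planners it is infinite.*

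*Proof.* The upper bound is Theorem 2 with $\min(\sigma,h)$ in place of $\sigma$. Theorem 1 and (3) give the lower bound $c/\sigma$.

For the dependence on $h$, fix $R_r=I$ and let $f_0(t)=(M/2)\sin(t)\,e_1$. If $\sigma\le\min(1,M/4)$, every reference within distance $M/12$ of $f_0$ belongs to $\mathcal B_\sigma$. Fix $\eta>0$, and let $b_0$ be the thrust axis planned for $f_0$ at time $-h-\eta$. For sufficiently small $\delta>0$, the reference

$$
f(t)=f_0(t)-\delta\chi(t/\eta)b_0
$$

belongs to $\mathcal B_\sigma$. It agrees with $f_0$ up to time $-\eta$, so its planned axis at time $-h-\eta$ is also $b_0$.

Since $f(0)=-\delta b_0$, the axis at time $0$ makes an angle of at least $\pi/2$ with $b_0$. The rate is therefore at least $\pi/(2(h+\eta))$. Letting $\eta\to0$ completes the proof, including the case $h=0$. ∎

On $\mathcal A_d$, a sufficiently accurate prediction can replace preview.

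**Theorem 5.** *Let $k\ge7$ and $0<d\le d_0$. There is a causal planner that assigns to every $f\in\mathcal A_d$ a feasible $C^2$ attitude with*

$$
\|\omega_d\|_\infty\le Cd^{-1/(\ell+1)},\qquad\|\dot\omega_d\|_\infty\le Cd^{-2/(\ell+1)}.
$$

*Proof.* Put $\sigma=d^{1/(\ell+1)}\le1$, so that $d\ge\sigma^3$. Define $\lambda$ by (5) with $4M$ in place of $M$, and put $t_i=i\lambda$. Let $P_i$ be the Taylor polynomial of $f$ of degree six at $t_{i-1}$. On $[t_i-2\lambda,t_i+2\lambda]$, the remainder $y=f-P_i$ satisfies

$$
|y^{(j)}|\le M\sigma^{7-j},\qquad0\le j\le4. \tag{11}
$$

For small $d$ this gives $|y|\le d/4$. Hence $|y|\le|P_i|/3$ and $d\le|f|\le2|P_i|$.

Lemma 2 applies to $2P_i$ with the bound $4M$. It gives an attitude $\tilde R_i$ on $[t_{i-1},t_{i+1}]$ and an interval $W_i$. Both are known at time $t_{i-1}$.

We correct the prediction using the current force. For $|y|<|x|$, let $\Gamma(x,y)$ be the rotation of least angle that takes the direction of $x$ to that of $x+y$. This map is smooth and homogeneous of degree zero, and $\Gamma(x,0)=I$. On $|y|\le|x|/3$, its partial derivatives of order $n\le3$ are bounded by $C|x|^{-n}$. For $n=1,2$, those taken in $x$ alone vanish at $y=0$, so they are bounded by $C|y||x|^{-n-1}$.

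Put $Q_i=\Gamma(P_i,f-P_i)$. The chain rule and (11) give

$$
\|\dot Q_i\|\le C\Big(\frac{\sigma^7}{d^2}+\frac{\sigma^6}{d}\Big),\qquad
\|\ddot Q_i\|\le C\Big(\frac{\sigma^7}{d^3}+\frac{\sigma^6}{d^2}+\frac{\sigma^5}{d}\Big).
$$

Since $d\ge\sigma^3$, the rotation $Q_i$ is $\sigma$-regular. So is $R_i=Q_i\tilde R_i$, and

$$
R_i^Tf=\frac{|f|}{2|P_i|}\,\tilde R_i^T(2P_i)\in\mathcal D.
$$

On $W_i$, the direction $f/|f|=Q_iP_i/|P_i|$ is $\sigma$-regular. We can therefore join $R_i$ to $R_{i+1}$ there by Lemma 3, and use $R_i$ between $W_{i-1}$ and $W_i$. At a time $t\in[t_i,t_{i+1}]$, this requires only $P_i$, $P_{i+1}$ and the values of $f$ up to $t$. The planner is causal. ∎

## V. Feedback and Examples for the Cylindric Case

### A. Exponential Tracking through Free Fall

Position feedback cannot be previewed, so we keep it out of the planner. We apply it only on intervals where the planned force has room for a correction.

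**Proposition 2.** *Let $\ell=2$, let $f$ and $R_r$ be as in Theorem 2, and fix $\rho>0$. There is a feasible $R_d$ satisfying (9), and a time-varying state feedback that makes $(p_r,R_d)$ locally exponentially stable with bounded inputs and $u\in\mathcal U$. Moreover, $R_d(t)=R_r(t)$ whenever $\mathcal U$ contains the ball of radius $\rho$ about $R_r^Tf$ throughout $[t-\sigma,t+\sigma]$. The gains and the region of attraction may depend on $\sigma$ and $\rho$.*

*Proof.* In the proof of Theorem 2, replace $R_i$ by $R_r$ only on cells where the stated ball condition holds. Let $E_i$ be the middle third of $W_i$, and put $E=\bigcup_iE_i$.

On $E_i$, either $R_d=R_r$ with margin $\rho$, or $R_d^Tf=|f|e_3$ with $|f|\ge c\sigma^3$. By Assumption 1, $\mathcal U$ contains $\{u_1^2+u_2^2\le r^2,\ u_3\ge0\}$. Hence, at all times in $E$, it contains the ball of radius $\rho'=\min(\rho,r,c\sigma^3)$ about $R_d^Tf$.

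Define

$$
e_p=p-p_r,\qquad e_R=\tfrac12(R_d^TR-R^TR_d)^\vee,\qquad e_\omega=\omega-R^TR_d\omega_d,
$$

where $\vee$ inverts $[\cdot]_\times$. With positive gains $\kappa,k_R,k_\omega$, apply

$$
\begin{aligned}
u&=R_d^Tf-m\mathbf 1_E(t)R^T(\kappa^2e_p+2\kappa\dot e_p),\\
\tau&=\omega\times J\omega-k_Re_R-k_\omega e_\omega-J\big([\omega]_\times R^TR_d\omega_d-R^TR_d\dot\omega_d\big).
\end{aligned}
$$

The moment is the geometric law of [2], also used in [1]. With $R_e=R_d^TR$, it gives the autonomous system

$$
\dot R_e=R_e[e_\omega]_\times,\qquad J\dot e_\omega=-k_Re_R-k_\omega e_\omega.
$$

Its linearization $J\ddot x+k_\omega\dot x+k_Rx=0$ is exponentially stable, so small attitude errors decay exponentially. The position error satisfies

$$
\ddot e_p=-\mathbf 1_E(t)(\kappa^2e_p+2\kappa\dot e_p)+(RR_d^T-I)f/m. \tag{12}
$$

Each $E_i$ has length $\lambda/48$, and each gap has length at most $2\lambda$. For $\kappa\ge1$, the transition matrix of the unforced system over $E_i$ and the next gap has norm at most $C\kappa^2e^{-\kappa\lambda/48}$. Choose $\kappa$ so that this is at most $1/2$. The unforced system is then uniformly exponentially stable.

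The last term of (12) decays exponentially, with a bound proportional to the initial attitude errors. Variation of constants gives local exponential stability of the full system. For small initial errors the force correction stays below $\rho'$, so $u\in\mathcal U$ at all times. ∎

### B. Three Maneuvers

**Example 1 (A dive).** Let $f(t)=-te_3$ near $t=0$. A quadrotor would have to reverse its thrust axis instantaneously, as observed in [6]. A vehicle with $\ell\ge1$ can hold a lateral axis vertical and cross free fall at constant attitude. If (10) holds along the rest of the reference, Theorem 3 shows that the rate stays bounded under all sufficiently small $C^k$ perturbations.

**Example 2 (A quintic position segment).** Let $f(t)=\varepsilon^3G(t/\varepsilon)$, where

$$
G(s)=\Big(\frac{s^2-5}4,\ \frac{13s-s^3}{12},\ \frac{s^3-7s}6\Big).
$$

The position is a quintic polynomial with bounded coefficients as $\varepsilon\to0$, and $f$ never vanishes. At $s=-3,-1,1,3$, the curve $G$ visits the vertices of a regular tetrahedron:

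$$
V_0=(1,-1,-1),\quad V_1=(-1,-1,1),\quad V_2=(-1,1,-1),\quad V_3=(1,1,1).
$$

Its inradius is one third of its circumradius. Whatever the thrust axis $b(0)$, some vertex therefore satisfies $b(0)^TV_i/|V_i|\le-1/3$. The axis must turn by at least $\arcsin(1/3)$ between time $0$ and the visit to that vertex. Thus

$$
\Omega(f)\ge\frac{\arcsin(1/3)}{3\varepsilon},
$$

even with unlimited lateral force.

**Example 3 (A smooth reference that no LBF vehicle follows exactly).** Let

$$
f(t)=\sum_{n\ge1}2^{-n^2}\chi(2^{n+2}t-4)\,V_{n\bmod4}.
$$

The supports are disjoint, and $f$ is $C^\infty$ with every derivative bounded. A feasible thrust axis satisfies $b(2^{-n})^TV_{n\bmod4}\ge0$. If it were continuous, then $b(0)^TV_i\ge0$ for all four vertices, which is impossible. This extends the impossibility result [6, Theorem 1], for the vehicle (1), to every force set contained in $\{u_3\ge0\}$.

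## VI. Conclusions

For LBF vehicles satisfying Assumption 1, the cost of exact position tracking near free fall is governed by the lateral dimension. On sufficiently smooth references, each lateral axis improves the optimal exponent and adds one derivative to the condition for a singularity. Widening a cone or a cylinder changes only the constants. Static selection of the orientation cannot attain the improved exponents, whereas the planners given here do.

These results concern the model of [1], in which zero thrust is attainable and the moment is independent of the force. They do not account for minimum rotor speeds or rotor dynamics. Including those effects, and finding the best constants, remain open.

## VII. Appendix

*Proof of Lemma 1.* We first exclude uniform rotations and then use compactness.

*Part 1.* We claim that there are no $w\in\mathbb R^3$ and $R_0\in SO(3)$ such that

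$$
F_\ell(s)\in K(s):=\exp(s[w]_\times)R_0K\quad\text{for all }s\in\mathbb R. \tag{13}
$$

Suppose otherwise. Let $T>0$ be a period of the rotation, chosen arbitrarily if $w=0$. Then

$$
F_\ell(s+jT)\in K(s)\quad\text{for all }s\in\mathbb R,\ j\in\mathbb Z. \tag{14}
$$

If $\ell=0$, divide (14) by $|j|T$ and let $j\to\pm\infty$. This gives $\pm e_1\in K(0)$, although $K(0)$ contains no line.

If $\ell=1$, divide (14) by $j^2T^2$ and let $j\to\infty$. This gives $e_1\in K(s)$ for all $s$. Also $-e_1=F_1(0)\in K(0)$. Thus $\mathbb Re_1$ is the only line through the origin in $K(0)$, and

$$
\exp(-s[w]_\times)e_1-e_1\in K(0).
$$

Dividing by $|s|$ and letting $s\to0$ from either side gives $\pm w\times e_1\in K(0)$. So $w\times e_1$ is both parallel and orthogonal to $e_1$, and is zero. Every $K(s)$ therefore contains $\mathbb Re_1$. It follows that

$$
se_2=F_1(s)-(s^2-1)e_1\in K(s).
$$

Dividing again by $|s|$ and letting $s\to0$ gives $\pm e_2\in K(0)$, a contradiction.

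If $\ell=2$, Assumption 1(b) forces $K=H_2$. Let $b(s)=\exp(s[w]_\times)R_0e_3$. By (14), the polynomial $j\mapsto b(s)^TF_2(s+jT)$ is nonnegative on $\mathbb Z$. Its cubic and quadratic terms give $b_1(s)=0$ and $b_2(s)\ge0$.

The image of $b$ is a point or a full circle. Since it lies in half of a great circle, it is a point. Now (13) at $s=0$ gives $b_2=0$, and at $s=\pm1$ it gives $b_3=0$. This contradicts $|b|=1$ and proves the claim.

*Part 2.* Suppose that the lemma fails for $S=n$ and $\theta=1/n$, for every $n$. We obtain curves $q_n\to F_\ell$, locally uniformly, and attitudes $R_n$ with $q_n\in R_nK$ on $[-n,n]$. Along a subsequence, $R_n(0)\to R_0$, and either the rates tend to zero or the $R_n$ are $C^2$ with $|\dot\omega_n|\le1/n$.

In the first case $R_n\to R_0$ locally uniformly. This gives (13) with $w=0$, a contradiction.

In the second case put $w_n=R_n\omega_n$. Then $\dot R_n=[w_n]_\times R_n$ and $|\dot w_n|=|\dot\omega_n|\le1/n$. Compare $R_n$ with the uniform rotation

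$$
\bar R_n(s)=\exp(s[w_n(0)]_\times)R_n(0).
$$

The relative rotation $\bar R_n^TR_n$ has angular speed $|w_n(s)-w_n(0)|\le|s|/n$. Hence the angle between $R_n(s)$ and $\bar R_n(s)$ is at most $s^2/(2n)$.

If $w_n(0)$ has a convergent subsequence, passing to the limit gives (13). Otherwise $|w_n(0)|\to\infty$, and the periods of $\bar R_n$ tend to zero. For any $s$, choose integer multiples $s_n$ of these periods with $s_n\to s$. Then $\bar R_n(s_n)=R_n(0)$, so $R_n(s_n)\to R_0$. Thus $F_\ell(s)\in R_0K$ for every $s$, which is (13) with $w=0$. Both alternatives contradict Part 1. ∎
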